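\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\mat}[1]{{\boldsymbol{#1}}}
\newcommand{\vect}[1]{{\mathbf #1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\vect{x}}
\newcommand{\by}{\vect{y}}
\newcommand{\bz}{\vect{z}}
\newcommand{\bu}{\vect{u}}
\newcommand{\bv}{\vect{v}}
\newcommand{\bw}{\vect{w}}
\newcommand{\bb}{\vect{b}}
\newcommand{\bg}{\vect{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mA}{\mat{A}}
\newcommand{\mB}{\mat{B}}
\newcommand{\mD}{\mat{D}}
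\newcommand{\mG}{\mat{G}}
\newcommand{\mH}{\mat{H}}
\newcommand{\mK}{\mat{K}}
\newcommand{\mP}{\mat{P}}
\newcommand{\mQ}{\mat{Q}}
\newcommand{\mR}{\mat{R}}
\newcommand{\mT}{\mat{T}}
\newcommand{\mV}{\mat{V}}
\newcommand{\mW}{\mat{W}}
\newcommand{\mX}{\mat{X}}
\newcommand{\mY}{\mat{Y}}
\newcommand{\mZ}{\mat{Z}}
\newcommand{\I}{\mat{I}}
\newcommand{\Pbar}{\overline{\mP}}
\newcommand{\tA}{\widetilde{\mA}}
\newcommand{\ta}{\widetilde{\vect{a}}}

\title{Coupled Iterates and Two-Sided Spectral Equalization\\ in Randomized Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized projection methods that apply one random sequence of projections to $m$ starting points and then search the affine hull of the iterates. Volume sampling of $n$ rows is known to remove the largest singular values from the convergence rate. We show that coupling removes the smallest ones. For every matrix, the mean squared distance from the solution to the hull decays geometrically, with a factor given explicitly by $n$, $m$, and the spectrum. No spectral gap or eigenvector is needed, and apart from one final pass the method reads the same rows as a single iterate. A general principle lies behind this result: in the one-step mean-square analysis of any random linear iteration, coupling replaces the largest eigenvalue by the geometric mean of the $m$ largest. We prove converse bounds and give two applications. Coupled randomized Gauss--Seidel converges on symmetric indefinite systems. With momentum, a dense $N\times N$ system with $q$ large and $r$ small outlying singular values is solved in $\widetilde O(N^2(q+r\bar\kappa))$ operations. This is the classical conjugate gradient bound with the condition number of the remaining spectrum replaced by its root mean square version $\bar\kappa$.
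\end{abstract}

\section{Introduction}\label{sec:intro}

Row-action methods solve a linear system $\mA\bx=\bb$ while looking at only a few equations at a time, which makes them attractive when the matrix is too large to factor. Randomization gave these methods a spectral theory. Strohmer and Vershynin~\cite{SV} bounded the rate of the randomized Kaczmarz method by the ratio of the smallest eigenvalue of $\mA^T\mA$ to its trace, and Leventhal and Lewis~\cite{LL} obtained the corresponding result for Gauss--Seidel. This ratio can be spoiled from either end of the spectrum. A few large eigenvalues inflate the denominator, and a single small one shrinks the numerator.

The upper end is now well understood. When each step uses $n$ rows, drawn with probability proportional to their squared volume, the expected projector is an explicit function of $\mA^T\mA$ in which the largest eigenvalues are capped~\cite{RK,MDK}. Entezari, Banerjee, and Kalantari~\cite{EBK} derive this function from the Faddeev--LeVerrier recursion and describe its effect as \emph{spectral equalization}. Related ideas give fast solvers for systems with large outlying singular values~\cite{DY,DNRY,DS}.

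At the lower end, blocks of practical size do not help. If $r$ of the $N$ eigenvalues tend to zero, the volume-sampling rate tends to zero for every block size $n\le N-r$. Conjugate gradients, in contrast, depends on a few small eigenvalues only logarithmically~\cite{AL}. A recent collection of open problems singles out small outliers as the harder case, and reports no method that uses direct access to the matrix to improve on the Krylov bound~\cite[Section~2.4 and Problem~2.7]{Simons}.

We show that the hierarchy of volume-sampled methods has a second parameter, which acts on the lower end. We start from $m$ randomly placed points and project all of them with the same blocks. Each iterate may converge arbitrarily slowly. Their affine hull, however, approaches the solution at a rate that depends on an average over the $m$ smallest eigenvalues, and a least-squares problem with $m-1$ unknowns then locates the solution. The reason is that the $m$-dimensional volume spanned by the errors contracts even when their lengths hardly change. We compute the expected one-step contraction of this volume exactly, and we prove an identity that converts volume into distance. With $n=2q$ and $m=2r$, the rate per row is, up to a constant, at least the Strohmer--Vershynin rate of the spectrum from which the $q$ largest and $r$ smallest eigenvalues have been deleted.

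The argument extends well beyond volume sampling. It applies to any linear iteration with independent, identically distributed steps, including iterations with momentum and iterations that diverge. We use it to extend randomized Gauss--Seidel to indefinite matrices, and to construct a solver for systems with outliers at both ends that evaluates no determinants.

Section~\ref{sec:preliminaries} fixes notation and defines the coupled iteration. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} evaluates the bounds on three model spectra. Section~\ref{sec:discussion} discusses earlier work and the limits of the analysis.

\section{Preliminaries}\label{sec:preliminaries}

Let $\mA\in\R^{M\times N}$ have full column rank, let $\bb=\mA\bx_\star$, and let $0<\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\mA^T\mA$. Norms are Euclidean or spectral unless marked otherwise. We write $e_j$ for the $j$th elementary symmetric polynomial, which is zero when it has fewer than $j$ arguments. For a symmetric matrix $\mX$, $e_j(\mX)$ is this polynomial evaluated at the eigenvalues.

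The \emph{compound matrix} $C_m(\mX)$ is the matrix of $m\times m$ minors of $\mX$. The Cauchy--Binet formula states that $C_m(\mX\mY)=C_m(\mX)C_m(\mY)$. For symmetric $\mX$, the eigenvalues of $C_m(\mX)$ are the products of $m$ eigenvalues of $\mX$ with distinct indices. In particular $\Tr C_m(\mX)=e_m(\mX)$, and
\begin{equation}\label{eq:compound}
e_m(\mY^T\mX\mY)=\Tr\big(C_m(\mY)^T\,C_m(\mX)\,C_m(\mY)\big).
\end{equation}

For a set $S$ of $n$ row indices, let $\mA_S$ be the corresponding submatrix and $\mP_S$ the orthogonal projector onto its row space. The block Kaczmarz step is
\begin{equation}\label{eq:block}
\bx_{k+1}=\bx_k+\mA_S^\dagger(\bb_S-\mA_S\bx_k),
\qquad\text{so that}\qquad
\bx_{k+1}-\bx_\star=(\I-\mP_S)(\bx_k-\bx_\star).
\end{equation}
\emph{Volume sampling} draws $S$ independently at each step with probability proportional to $v_S:=\det(\mA_S\mA_S^T)$. For $n=1$ this is the method of Strohmer and Vershynin. It is known~\cite{RK,EBK} that
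\begin{equation}\label{eq:known}
\E\norm{\bx_k-\bx_\star}^2\le(1-\mu_n)^k\norm{\bx_0-\bx_\star}^2,
\qquad
1-\mu_n=\frac{e_n(\lambda_2,\dots,\lambda_N)}{e_n(\lambda_1,\dots,\lambda_N)}.
\end{equation}

More generally, a \emph{random linear iteration} on $\R^d$ with fixed point $\bx_\star$ has the form
\begin{equation}\label{eq:general}
\bx_{k+1}-\bx_\star=\mT_k(\bx_k-\bx_\star),
\end{equation}
where the $\mT_k$ are independent copies of a random matrix $\mT$ with finite second moments. For $2\le m\le d$, its \emph{coupled version} starts from the $m$ points
\[
\bx_0,\quad \bx_0+\bz_1,\quad\dots,\quad\bx_0+\bz_{m-1},
\]
where $\mZ=[\bz_1\ \cdots\ \bz_{m-1}]$ is a standard Gaussian matrix independent of the $\mT_k$. It applies the same $k$th step to all $m$ points. We denote the affine hull of the points after $k$ steps by $\mathcal F_k$. With $\mW_k:=\mT_{k-1}\cdots\mT_0$, the quantity of interest is
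\begin{equation}\label{eq:delta}
\delta_k:=\dist(\bx_\star,\mathcal F_k)=\dist\big(\mW_k(\bx_0-\bx_\star),\ \range(\mW_k\mZ)\big).
\end{equation}

The output of the method is the point $\widehat\bx_k\in\mathcal F_k$ that minimizes $\norm{\mA\bx-\bb}$. It is computed once, at the end, with one pass over $\mA$ and $O(MNm)$ operations. Comparing it with the point of $\mathcal F_k$ nearest to $\bx_\star$ gives
\begin{equation}\label{eq:output}
\norm{\mA\widehat\bx_k-\bb}\le\norm{\mA}\,\delta_k,
\qquad
\norm{\widehat\bx_k-\bx_\star}\le\sqrt{\lambda_N/\lambda_1}\;\delta_k.
\end{equation}
When $\delta_k$ decays geometrically, the factor $\sqrt{\lambda_N/\lambda_1}$ enters the number of steps only through its logarithm.

\section{Results}\label{sec:results}

\subsection{Coupled Volume Sampling}

The numerator in~\eqref{eq:known} omits the smallest eigenvalue. With $m$ iterates it omits the $m$ smallest.

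\begin{theorem}\label{thm:main}
Let $1\le n\le N$ and $2\le m\le N$, and define $\mu_{n,m}$ by
\begin{equation}\label{eq:rate}
(1-\mu_{n,m})^m:=\frac{e_n(\lambda_{m+1},\dots,\lambda_N)}{e_n(\lambda_1,\dots,\lambda_N)},\qquad 0\le\mu_{n,m}\le1.
\end{equation}
For every $\bx_0$ and every $k\ge0$, the coupled version of~\eqref{eq:block} with volume sampling satisfies
\[
\E\delta_k^2\ \le\ \big(\E\delta_k^m\big)^{2/m}\ \le\ 2\binom Nm^{1/m}(1-\mu_{n,m})^k\,\norm{\bx_0-\bx_\star}^2 .
\]
\end{theorem}

The prefactor is at most $2\mathrm eN/m$. Setting $m=1$ in~\eqref{eq:rate} recovers $\mu_n$. Complete equalization, which for a single iterate requires $n=N$, now occurs as soon as $n+m>N$. A step factors one block and applies it to $m$ vectors, at a cost of $O(n(n+m)N)$ operations. For $m\le n$ this is the same order as a step with one iterate.

\subsection{Two-Sided Spectral Equalization}

The next statement separates the roles of the two parameters. The block size trims the spectrum from above, and the number of iterates trims it from below.

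\begin{corollary}\label{cor:trim}
The rate $\mu_{n,m}$ is nondecreasing in $n$ and in $m$. If $n+m\le N$, $0\le q<n$, and $0\le r<m$, then
\[
1-\mu_{n,m}\le\big(1+(n-q)\,\widehat\mu\big)^{-(m-r)/m},
\qquad
\widehat\mu:=\frac{\lambda_{r+1}}{\lambda_{r+1}+\dots+\lambda_{N-q}} .
\]
\end{corollary}

Here $\widehat\mu$ is the Strohmer--Vershynin rate of the trimmed spectrum. For $n=2q$ and $m=2r$ we have $q\widehat\mu\le1$, and the bound is at most $\exp(-n\widehat\mu/6)$. Each row read therefore contributes a rate of at least $\widehat\mu/6$, whatever the sizes of the $q+r$ outliers. The method does not use $q$ or $r$, so the corollary holds for all admissible pairs at once.

Two converse bounds hold for every matrix. The first shows that~\eqref{eq:rate} determines the decay of the $m$th moment up to a factor of two in the exponent. The second limits what any choice of starting directions can achieve.

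\begin{theorem}\label{thm:converse}
\leavevmode
\begin{enumerate}
\item[(a)] In the setting of Theorem~\ref{thm:main}, let $\bx_0-\bx_\star$ be a standard Gaussian vector independent of the method. Then
\[
\binom Nm^{-1}(1-\mu_{n,m})^{mk}\ \le\ \frac{\E\delta_k^m}{\E\delta_0^m}\ \le\ (1-\mu_{n,m})^{mk/2}.
\]
\item[(b)] Draw the blocks in~\eqref{eq:block} independently from any fixed distribution, and let $\beta_1\le\dots\le\beta_N$ be the eigenvalues of $\E\mP_S$. Let $2m\le N$. Allow $\mZ$ to depend on $\mA$ and on all the blocks, but not on $\bx_0-\bx_\star$. If $8k(\beta_1+\dots+\beta_{2m})\le m$, then $\E\delta_k^2\ge1/8$ for some initial error of norm one.
\end{enumerate}
\end{theorem}

\subsection{General Iterations}

The usual analysis of~\eqref{eq:general} chooses a positive definite matrix $\mH$ and bounds the mean-square contraction by the largest eigenvalue of $\mH^{-1}\E[\mT^T\mH\mT]$. Coupling improves every analysis of this kind.

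\begin{theorem}\label{thm:general}
Consider a random linear iteration on $\R^d$. Let $\mH$ be positive definite with condition number $\cond(\mH)$, and let $\theta_1\ge\dots\ge\theta_d\ge0$ be the eigenvalues of $\mH^{-1}\E[\mT^T\mH\mT]$. For $2\le m\le d$, the coupled version satisfies
\[
\E\delta_k^2\le2\cond(\mH)\binom dm^{1/m}(\theta_1\cdots\theta_m)^{k/m}\,\norm{\bx_0-\bx_\star}^2 .
\]
\end{theorem}

The matrix $\mH$ appears only in the analysis. For projections with relaxation parameters $\omega_S$, the choice $\mH=\I$ makes the $\theta_j$ the eigenvalues of $\I-\E[\omega_S(2-\omega_S)\mP_S]$. This covers uniform blocks, fixed pavings, and the relaxed uniform sampling of~\cite{EBK}. Without relaxation, and for an initial error of norm one, it gives $\E\delta_k^2\le1/8$ once
\[
k(\beta_1+\dots+\beta_m)\ge m\log(16\mathrm eN/m).
\]
This matches Theorem~\ref{thm:converse}(b) up to the logarithm and a doubling of $m$.

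In this generality the geometric mean cannot be improved, for any sequence $\theta_j$. Let $\mT$ be $\diag(\theta_j^{1/2})$ followed by a cyclic shift of the first $m$ coordinates. On those coordinates $\mT^m$ is multiplication by $(\theta_1\cdots\theta_m)^{1/2}$. For a unit error supported there and $k$ a multiple of $m$, it follows that $\E\delta_k^2\ge m^{-1}(\theta_1\cdots\theta_m)^{k/m}$.

Theorem~\ref{thm:general} allows $\theta_1>1$, so the hull may converge while the iterates diverge. Consider a system $\mK\bx=\bb$, where $\mK$ is symmetric and nonsingular with eigenvalues $\alpha_1\le\dots\le\alpha_N$ of either sign. Choose $\gamma\ge0$ such that $\mH=\mK+\gamma\I$ is positive definite, and put $h_j=\alpha_j+\gamma$. The damped block Gauss--Seidel step is
\begin{equation}\label{eq:gs}
\bx_{k+1}=\bx_k+\mR_S(\bb-\mK\bx_k),
\end{equation}
where $\mR_S$ is the inverse of the principal submatrix $\mH_{S,S}$, padded with zeros.

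\begin{corollary}\label{cor:gs}
If the $n$-subsets in~\eqref{eq:gs} are drawn with probability proportional to $\det\mH_{S,S}$, then Theorem~\ref{thm:general} holds with
\[
\theta_j=1-\beta_j\Big(1-\frac{\gamma^2}{h_j^2}\Big),
\qquad
\beta_j=\frac{h_j\,e_{n-1}(h_i:i\ne j)}{e_n(h_1,\dots,h_N)} .
\]
For $n=1$,
\[
(\theta_1\cdots\theta_m)^{1/m}\le1-\frac1{m\Tr\mH}\sum_{j=1}^m\alpha_j\Big(1+\frac\gamma{h_j}\Big).
\]
In particular, if $\alpha_1+\dots+\alpha_m>0$, then the coupled single-coordinate method converges geometrically for all sufficiently large $\gamma$.
\end{corollary}

For $n=1$, a single iterate has mean iteration matrix $\I-\mK/\Tr\mH$, which is unstable whenever $\alpha_1<0$. Coupling thus weakens the requirement $\alpha_1>0$ to $\alpha_1+\dots+\alpha_m>0$. The normal equations are not formed, and the rate does not depend on how close the spectrum comes to zero.

\subsection{Acceleration without Determinants}

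Momentum is normally tuned to the smallest eigenvalue. With coupled iterates it may be tuned to a larger one. Let $\mP$ be a random symmetric $N\times N$ matrix such that $\mP(\by-\bx_\star)$ can be computed from the data, as it can for $\mP=\mP_S$. Assume that $\Pbar:=\E\mP$ is positive definite, with eigenvalues $\beta_1\le\dots\le\beta_N$, and that
\begin{equation}\label{eq:moments}
\E[\mP^2]\preceq\Pbar,
\qquad
\E[\mP\,\Pbar^{-1}\mP]\preceq\nu\,\Pbar .
\end{equation}
These are the usual conditions for acceleration~\cite{Tu,GHRS}. By Jensen's inequality they imply $\beta_N\le1\le\nu$. Fix $0<\beta\le\beta_{r+1}$ and put $\tau=\sqrt{\beta/\nu}$. Starting from $\bu_0=\bx_0$, and with independent copies $\mP_k$ of $\mP$, iterate
\begin{equation}\label{eq:momentum}
\begin{aligned}
\by_k&=\frac{\bx_k+\tau\bu_k}{1+\tau},&\qquad \bx_{k+1}&=\by_k-\mP_k(\by_k-\bx_\star),\\
\bw_k&=\frac{\bu_k+\tau\bx_k}{1+\tau},&\qquad \bu_{k+1}&=\bw_k-\frac\tau\beta\,\mP_k(\by_k-\bx_\star).
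\end{aligned}
\end{equation}
This is a random linear iteration for the pair $(\bx_k,\bu_k)\in\R^{2N}$, with fixed point $(\bx_\star,\bx_\star)$.

\begin{theorem}\label{thm:momentum}
Let $1\le r<N$ and $r<m\le2N$. In the coupled version of~\eqref{eq:momentum}, the distance $\delta_k'$ from $\bx_\star$ to the affine hull of the $m$ first components satisfies
\[
\E[(\delta_k')^2]\le\frac{8N}\beta\Big(1-\sqrt{\beta/\nu}\Big)^{k(m-r)/m}\norm{\bx_0-\bx_\star}^2 .
\]
\end{theorem}

We obtain a complete solver by treating the upper end of the spectrum with one fixed block of random combinations of the equations. All later samples are independent rows. Operation counts refer to exact arithmetic.

\begin{theorem}\label{thm:solver}
Let $M=N$, $1\le q,r\le N/10$, and $0<\varepsilon<1$. Suppose that we are given numbers
\[
0<\ell\le\lambda_{r+1},
\qquad
\bar\lambda\ge\frac{\lambda_1+\dots+\lambda_{N-q}}N,
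\]
and put $\bar\kappa=\sqrt{\bar\lambda/\ell}$ and $L=\log(N\bar\kappa/\varepsilon)$. There is an algorithm that, with probability at least $4/5$, returns $\widehat\bx$ with
\[
\norm{\mA\widehat\bx-\bb}\le\varepsilon\norm{\mA}\norm{\bx_\star}.
\]
It makes $O(1)$ passes over $\mA$, samples $O(N\bar\kappa L)$ rows, and uses $O\big(N^2(q+r\bar\kappa L)\big)$ arithmetic operations. If $q\le N^{0.3}$ and $r\le N^{0.09}$, it can be implemented with fast matrix multiplication in $N^{2+o(1)}\bar\kappa L$ operations.
\end{theorem}

For relative error $\varepsilon$ in the solution, replace $\varepsilon$ by $\varepsilon\sqrt{\lambda_1/\lambda_N}$. Up to logarithms, the classical bound for conjugate gradients is $N^2(q+r\kappa)$ with $\kappa=\sqrt{\lambda_{N-q}/\lambda_{r+1}}$~\cite{AL}. With exact values of $\ell$ and $\bar\lambda$ we always have $\bar\kappa\le\kappa$, and Section~\ref{sec:examples} shows that the gain can be a power of $N$.

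\section{Proofs of the Main Results}\label{sec:proofs}

The analysis of a single iterate follows its squared length. We follow $e_m(\mW_k^T\mW_k)$, which is the sum of the squared volumes spanned by the sets of $m$ columns of $\mW_k$. By~\eqref{eq:compound}, its expected change under~\eqref{eq:block} is governed by the expected compound of $\I-\mP_S$, which has a closed form under volume sampling.

\begin{theorem}[Expected Compound Projector]\label{thm:compound}
Let $\mA^T\mA=\mV\diag(\lambda_i)\mV^T$ with $\mV$ orthogonal, and let $1\le m,n\le N$. Under volume sampling of $n$ rows,
\[
\E C_m(\I-\mP_S)=C_m(\mV)\,\diag\!\left(\frac{e_n(\lambda_i:i\notin J)}{e_n(\lambda_1,\dots,\lambda_N)}\right)_{|J|=m}C_m(\mV)^T .
\]
Its largest eigenvalue is $(1-\mu_{n,m})^m$, attained at $J=\{1,\dots,m\}$.
\end{theorem}

We first show that volumes control the distance $\delta_k$. We then prove Theorem~\ref{thm:compound} and its consequences, and finally treat general iterations and momentum.

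\subsection{From Volumes to Distances}

Let $\mQ$ be uniformly distributed among the $d\times m$ matrices with orthonormal columns, and let $\bxi:=C_m(\mQ)$. This is a unit vector with $\binom dm$ entries. The law of $\mQ$ is invariant under sign changes and permutations of its rows. Hence the entries of $\bxi$ are orthogonal in mean and have equal second moments, so that
\begin{equation}\label{eq:isotropy}
\E[\bxi\bxi^T]=\binom dm^{-1}\I,
\qquad
\E\norm{C_m(\mW)\bxi}^2=\binom dm^{-1}e_m(\mW^T\mW)
\end{equation}
for every fixed $\mW\in\R^{d\times d}$. We write $\chi_j$ for the length of a standard Gaussian vector in $\R^j$.

\begin{lemma}\label{lem:distance}
Let $2\le m\le d$, fix $\mW\in\R^{d\times d}$, and let $\mZ$ be a standard Gaussian $d\times(m-1)$ matrix. For $\bu\in\R^d$ put $\delta(\bu)=\dist(\mW\bu,\range(\mW\mZ))$.
\begin{enumerate}
\item[(a)] If $\bg$ is a standard Gaussian vector independent of $\mZ$, then
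\[
\E\delta(\bg)^m=\E[\chi_{d-m+1}^m]\ \E\norm{C_m(\mW)\bxi}.
\]
\item[(b)] For every fixed $\bu$,
\[
\big(\E\delta(\bu)^m\big)^{2/m}\le2\,e_m(\mW^T\mW)^{1/m}\norm{\bu}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $[\mZ\ \bg]=\mQ\mR$ be the QR factorization with positive diagonal. Then $\mQ$ is uniformly distributed and independent of $\mR$, and $R_{mm}$ has the law of $\chi_{d-m+1}$. The first $m-1$ columns of $\mQ$ span $\range(\mZ)$. With $\mG=\mQ^T\mW^T\mW\mQ$ we therefore have
\[
\delta(\bg)^2=R_{mm}^2\,\min\{\by^T\mG\by:\ \by\in\R^m,\ y_m=1\}.
\]
The law of $\mQ$ does not change when it is multiplied on the right by an independent, uniformly distributed orthogonal matrix. Consequently
\[
\E\delta(\bg)^m=\E[\chi_{d-m+1}^m]\ \E f(\bw)^{m/2},
\qquad
f(\bw):=\min\{\by^T\mG\by:\ \bw^T\by=1\},
\]
where $\bw$ is uniform on the unit sphere of $\R^m$ and independent of $\mG$.

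Fix $\mG$. If it is nonsingular, then $f(\bw)^{1/2}=(\bw^T\mG^{-1}\bw)^{-1/2}$ is the radius, in the direction $\bw$, of the ellipsoid $\{\by:\by^T\mG^{-1}\by\le1\}$. By integration in polar coordinates, the mean of the $m$th power of this radius is the volume of the ellipsoid divided by that of the unit ball. Thus
\[
\E_{\bw}f(\bw)^{m/2}=(\det\mG)^{1/2}.
\]
If $\mG$ is singular, then almost every $\bw$ has a nonzero inner product with a null vector of $\mG$, and both sides vanish. Finally, $(\det\mG)^{1/2}=\norm{C_m(\mW\mQ)}=\norm{C_m(\mW)\bxi}$ by Cauchy--Binet.

(b) We may assume $\norm{\bu}=1$. For fixed $\mZ$, the function $\delta$ is a seminorm, so $\delta^m$ is convex. The conditional mean of $\bg$ given $\zeta=\bu^T\bg$ is $\zeta\bu$. Jensen's inequality gives $\E\delta(\bg)^m\ge\E[\chi_1^m]\,\E\delta(\bu)^m$. By part (a), Cauchy--Schwarz, and~\eqref{eq:isotropy},
\begin{equation}\label{eq:chi}
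\big(\E\delta(\bu)^m\big)^2\le\left(\frac{\E\chi_{d-m+1}^m}{\E\chi_1^m}\right)^2\binom dm^{-1}e_m(\mW^T\mW).
\end{equation}
Put $c_j=\E\chi_j$. The formula $\E\chi_j^m=2^{m/2}\Gamma(\frac{j+m}2)/\Gamma(\frac j2)$ shows that $\E\chi_j^m=c_jc_{j+1}\cdots c_{j+m-1}$. In particular $c_jc_{j+1}=j$. Since $c_j^2\le\E\chi_j^2=j$, it follows that $c_{j+1}^2\ge j$. Also $c_1^2=2/\pi$. Hence
\[
\left(\frac{\E\chi_{d-m+1}^m}{\E\chi_1^m}\right)^2
\le\frac\pi2\,\frac{d!}{(d-m)!\,(m-1)!}
=\frac{\pi m}2\binom dm\le2^m\binom dm .
\]
Substituting in~\eqref{eq:chi} and taking $m$th roots proves the claim.
\end{proof}

\subsection{Volumes under Volume Sampling}

\begin{proof}[Proof of Theorem~\ref{thm:compound}]
Replacing $\mA$ by $\mA\mV$ preserves each $v_S$ and replaces $\mP_S$ by $\mV^T\mP_S\mV$. We may therefore assume that $\mA^T\mA=\diag(\lambda_i)$ and $\mV=\I$.

For an $m$-subset $J$ of $\{1,\dots,N\}$, let $\mB_{S,J}$ be the $(n+m)\times N$ matrix obtained by appending to $\mA_S$ the rows of $\I$ indexed by $J$. For any two such subsets,
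\begin{equation}\label{eq:schur}
v_S\,\det\big((\I-\mP_S)_{J,J'}\big)=\det\big(\mB_{S,J}\mB_{S,J'}^T\big).
\end{equation}
When $v_S>0$, this is the Schur complement formula with respect to the block $\mA_S\mA_S^T$. When $v_S=0$, the rows of $\mB_{S,J}$ are dependent and both sides vanish.

Expand the right side of~\eqref{eq:schur} by Cauchy--Binet over the sets $F$ of $n+m$ columns. The minor of $\mB_{S,J}$ on $F$ is zero unless $J\subseteq F$. In that case it equals $s(F,J)\det\mA_{S,F\setminus J}$, where the sign $s(F,J)$ does not depend on $S$. Summing over $S$ and applying Cauchy--Binet a second time gives
\[
\sum_Sv_S\det\big((\I-\mP_S)_{J,J'}\big)
=\sum_{F\supseteq J\cup J'}s(F,J)\,s(F,J')\,\det\big((\mA^T\mA)_{F\setminus J,\,F\setminus J'}\big).
\]
A non-principal minor of a diagonal matrix is zero, so the sum vanishes for $J\ne J'$. For $J=J'$ the signs cancel, and the sum is $e_n(\lambda_i:i\notin J)$. This includes the case $n+m>N$, in which the sum is empty. It remains to divide by $\sum_Sv_S=e_n(\mA\mA^T)=e_n(\lambda_1,\dots,\lambda_N)$.
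\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho=(1-\mu_{n,m})^m$. We have $\mW_{k+1}^T\mW_{k+1}=\mW_k^T(\I-\mP_S)\mW_k$, with $S$ independent of $\mW_k$. By~\eqref{eq:compound} and Theorem~\ref{thm:compound},
\[
\E\big[e_m(\mW_{k+1}^T\mW_{k+1})\mid\mW_k\big]\le\rho\,e_m(\mW_k^T\mW_k).
\]
Since $e_m(\I)=\binom Nm$, induction gives
\begin{equation}\label{eq:volume}
\E e_m(\mW_k^T\mW_k)\le\binom Nm\rho^k .
\end{equation}
Apply Lemma~\ref{lem:distance}(b) to~\eqref{eq:delta}, conditionally on $\mW_k$. Together with Cauchy--Schwarz, this yields
\[
\E\delta_k^m\le2^{m/2}\norm{\bx_0-\bx_\star}^m\,\E\big[e_m(\mW_k^T\mW_k)^{1/2}\big]
\le2^{m/2}\norm{\bx_0-\bx_\star}^m\binom Nm^{1/2}\rho^{k/2}.
\]
Raising both sides to the power $2/m$ proves the second inequality of the theorem. The first holds because $m\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trim}]
Since $\mu_{n,m}=1$ for $n+m>N$, we assume $n+m\le N$ throughout. Write $e_i^{(j)}=e_i(\lambda_{j+1},\dots,\lambda_N)$, with $e_{-1}^{(j)}=0$, and put $\eta_{n,j}=e_n^{(j)}/e_{n-1}^{(j)}$. The identity $e_i^{(j-1)}=e_i^{(j)}+\lambda_je_{i-1}^{(j)}$ makes~\eqref{eq:rate} telescope:
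\begin{equation}\label{eq:telescope}
1-\mu_{n,m}=\prod_{j=1}^m\Big(1+\frac{\lambda_j}{\eta_{n,j}}\Big)^{-1/m}.
\end{equation}
Newton's inequalities imply $e_i^2\ge e_{i-1}e_{i+1}$. This shows that $\eta_{n,j}$ is nonincreasing in $n$, and also that
\[
\eta_{n,j-1}=\frac{e_n^{(j)}+\lambda_je_{n-1}^{(j)}}{e_{n-1}^{(j)}+\lambda_je_{n-2}^{(j)}}\ge\eta_{n,j}.
\]
Thus $\lambda_j/\eta_{n,j}$ is nondecreasing in $n$ and in $j$, and both monotonicity claims follow from~\eqref{eq:telescope}.

Every $n$-subset of $\{j+1,\dots,N\}$ has at least $n-q$ elements that do not exceed $N-q$. Comparing monomials, as in~\cite{GS}, gives
\[
(n-q)\,e_n^{(j)}\le e_{n-1}^{(j)}\sum_{j<i\le N-q}\lambda_i .
\]
For $r<j\le m$ it follows that $\lambda_j/\eta_{n,j}\ge(n-q)\widehat\mu$. The other $r$ factors in~\eqref{eq:telescope} are at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) Lemma~\ref{lem:distance}(a), applied to $\mW_k$ and to $\I$, gives
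\[
\E\delta_k^m\big/\E\delta_0^m=\E\norm{C_m(\mW_k)\bxi},
\]
with $\bxi$ independent of $\mW_k$. The upper bound follows from Cauchy--Schwarz, \eqref{eq:isotropy}, and~\eqref{eq:volume}. For the lower bound, let $\bxi_0$ be a unit eigenvector of $\E C_m(\I-\mP_S)$ for the eigenvalue $\rho=(1-\mu_{n,m})^m$. By independence, $\E C_m(\mW_k)=(\E C_m(\I-\mP_S))^k$. Jensen's inequality over the blocks gives
\[
\E\norm{C_m(\mW_k)\bxi}\ge\rho^k\,\E|\bxi_0^T\bxi|\ge\rho^k\,\E(\bxi_0^T\bxi)^2=\rho^k\binom Nm^{-1}.
\]

(b) Let $\mY=[\bv_1\ \cdots\ \bv_{2m}]$ consist of orthonormal eigenvectors of $\E\mP_S$ for $\beta_1,\dots,\beta_{2m}$. Since $\norm{\mW_k}\le1$ and $\E\mW_k=(\I-\E\mP_S)^k$,
\[
\E\norm{(\I-\mW_k)\bv_j}^2\le2-2(1-\beta_j)^k\le2k\beta_j .
\]
Hence $\E\norm{(\I-\mW_k)\mY}_F^2\le m/4$. Let $\mat\Pi$ be the orthogonal projector onto $\range(\mW_k\mZ)$. Its rank is less than $m$, so $\norm{(\I-\mat\Pi)\mY}_F^2\ge m$. The triangle inequality gives
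\[
\big(\E\norm{(\I-\mat\Pi)\mW_k\mY}_F^2\big)^{1/2}\ge\sqrt m-\tfrac12\sqrt m .
\]
The square of the left side is the sum of $\E\delta_k^2$ over the $2m$ initial errors $\bv_j$. One of these terms is therefore at least $1/8$.
\end{proof}

\subsection{Volumes under General Iterations}

For general iterations we replace the exact formula by concavity. The Marcus--Lopes inequality~\cite{ML} states that $e_m(\bx+\by)^{1/m}\ge e_m(\bx)^{1/m}+e_m(\by)^{1/m}$ for vectors with nonnegative entries. It extends to positive semidefinite matrices $\mX$ and $\mY$. To see this, choose an orthonormal basis in which $\mX+\mY$ is diagonal and apply the inequality to the diagonals of $\mX$ and $\mY$. By Hadamard's inequality for principal minors, $e_m$ of the diagonal is at least $e_m$ of the matrix. Being also homogeneous, $\mX\mapsto e_m(\mX)^{1/m}$ is concave on the positive semidefinite cone.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
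Put $\phi_k=e_m(\mW_k^T\mH\mW_k)^{1/m}$ and $\mat\Theta=\mH^{-1/2}\E[\mT^T\mH\mT]\mH^{-1/2}$. The largest eigenvalue of $C_m(\mat\Theta)$ is $\theta_1\cdots\theta_m$. Jensen's inequality and~\eqref{eq:compound}, with $\mY=\mH^{1/2}\mW_k$, give
\[
\E[\phi_{k+1}\mid\mW_k]\le e_m(\mY^T\mat\Theta\mY)^{1/m}\le(\theta_1\cdots\theta_m)^{1/m}\phi_k .
\]
Moreover, $\phi_0\le\lambda_{\max}(\mH)\binom dm^{1/m}$ and $e_m(\mW_k^T\mW_k)^{1/m}\le\phi_k/\lambda_{\min}(\mH)$. By Lemma~\ref{lem:distance}(b) and $m\ge2$,
\[
\E[\delta_k^2\mid\mW_k]\le2\,e_m(\mW_k^T\mW_k)^{1/m}\norm{\bx_0-\bx_\star}^2 .
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gs}]
Here $\mT=\I-\mR_S\mK$. From $\mR_S\mH\mR_S=\mR_S$ and $\mH-\mK=\gamma\I$ we obtain
\[
\mT^T\mH\mT=\mH-\mH\mR_S\mH+\gamma^2\mR_S .
\]
For the matrix $\mA=\mH^{1/2}$ we have $v_S=\det\mH_{S,S}$ and $\mP_S=\mH^{1/2}\mR_S\mH^{1/2}$. By Theorem~\ref{thm:compound} with $m=1$, the matrix $\E\mR_S$ has the eigenvectors of $\mH$ and the eigenvalues $\beta_j/h_j$. This gives the stated values $\theta_j$. They are nonincreasing in $j$, because
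\[
e_n(h_1,\dots,h_N)\,\theta_j=e_n(h_i:i\ne j)+\frac{\gamma^2}{h_j}\,e_{n-1}(h_i:i\ne j).
\]
For $n=1$ we have $\beta_j=h_j/\Tr\mH$ and $h_j-\gamma^2/h_j=\alpha_j(1+\gamma/h_j)$. The second claim is then the inequality between the geometric and arithmetic means. As $\gamma\to\infty$, the sum in that claim tends to $2(\alpha_1+\dots+\alpha_m)$.
\end{proof}

\subsection{Momentum and the Solver}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
Translate so that $\bx_\star=\vect0$, and use coordinates in which $\Pbar=\diag(\beta_j)$. Put
\[
D_j=\min\{1,\beta/\beta_j\},\qquad s_j=\min\{1,\beta_j/\beta\},\qquad\mD=\diag(D_j),\qquad\mH=\diag(\I,\mD).
\]
Then $\mD\preceq\beta\Pbar^{-1}$, $\mD\Pbar=\beta\diag(s_j)$, and $\cond(\mH)\le1/\beta$. Consider one step from a fixed pair $(\bx,\bu)$ to $(\bx_+,\bu_+)$. By~\eqref{eq:moments} and $\tau^2\nu=\beta$,
\begin{align*}
\E\norm{\bx_+}^2&\le\norm{\by}^2-\by^T\Pbar\by,\\
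\E[\bu_+^T\mD\bu_+]&\le\bw^T\mD\bw-2\tau\,\bw^T\diag(s_j)\,\by+\by^T\Pbar\by .
\end{align*}
Adding the two lines gives
\[
\E\big[\norm{\bx_+}^2+\bu_+^T\mD\bu_+\big]\le\sum_jF_j(s_j),
\qquad
F_j(s):=y_j^2+D_jw_j^2-2\tau s\,w_jy_j .
\]

We first bound $F_j(1)$. From~\eqref{eq:momentum} we have $w_j=(1-\tau)u_j+\tau y_j$ and $\tau u_j=(1+\tau)y_j-x_j$. Convexity and $D_j\le1$ give $D_jw_j^2\le(1-\tau)D_ju_j^2+\tau y_j^2$. Therefore
\begin{align*}
F_j(1)&\le(1-\tau)\big[D_ju_j^2+(1+2\tau)y_j^2-2\tau u_jy_j\big]\\
&=(1-\tau)\big[D_ju_j^2+2x_jy_j-y_j^2\big]\le(1-\tau)\big[x_j^2+D_ju_j^2\big].
\end{align*}

At most $r$ indices have $s_j<1$, and for these $D_j=1$. Since $y_j+w_j=x_j+u_j$ and $y_j-w_j=\frac{1-\tau}{1+\tau}(x_j-u_j)$, such an index satisfies
\[
F_j(0)=y_j^2+w_j^2\le\tfrac12(x_j+u_j)^2+\tfrac{1-\tau}2(x_j-u_j)^2
=(1-\tau)(x_j^2+u_j^2)+\tfrac\tau2(x_j+u_j)^2 .
\]
The same bound holds for $F_j(s_j)$, which is a convex combination of $F_j(0)$ and $F_j(1)$. Altogether,
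\[
\mH^{-1/2}\E[\mT^T\mH\mT]\mH^{-1/2}\preceq(1-\tau)\I+\tau\mat\Pi,
\]
where $\mat\Pi$ is an orthogonal projector of rank at most $r$. Hence $\theta_1\le1$ and $\theta_{r+1}\le1-\tau$.

Now apply Theorem~\ref{thm:general} with $d=2N$. The initial squared error of the pair is $2\norm{\bx_0-\bx_\star}^2$, and $\binom{2N}m^{1/m}\le2N$. Discarding the second components does not increase the distance to the hull.
\end{proof}

For the last proof we use two published results. The first is~\cite[Theorems~10.5 and~10.6]{HMT}. Let $\mX$ be an $N\times N$ matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $\mat\Omega$ be a standard Gaussian $N\times(t+p)$ matrix, where $t,p\ge2$ and $t+p\le N$. If $\mat\Pi$ projects onto the orthogonal complement of $\range(\mX\mat\Omega)$ and $\Sigma=(\sum_{j>t}\sigma_j^2)^{1/2}$, then
\begin{equation}\label{eq:hmt}
\E\norm{\mat\Pi\mX}_F\le\sqrt{1+\frac t{p-1}}\ \Sigma,
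\qquad
\E\norm{\mat\Pi\mX}\le\Big(1+\sqrt{\frac t{p-1}}\Big)\sigma_{t+1}+\frac{\mathrm e\sqrt{t+p}}p\,\Sigma .
\end{equation}
The second is~\cite{LG}: a matrix product whose three dimensions are $t$, $t$, and at most $t^{0.302}$, in any order, takes $t^{2+o(1)}$ operations.

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
Note first that $\bar\kappa^2\ge(N-q-r)/N\ge4/5$.

\emph{The fixed block.} Draw a standard Gaussian $N\times(4q+1)$ matrix $\mat\Omega$, and let $\bx_\circ$ be the solution of minimum norm of $\mat\Omega^T\mA\bx=\mat\Omega^T\bb$. Let $U$ be the null space of $\mat\Omega^T\mA$, let $\mat\Pi$ be the orthogonal projector onto $U$, and put $\tA=\mA\mat\Pi$. The rows $\ta_i^T$ of $\tA$ lie in $U$, and $\dim U>r$. The vector $\bx_\star-\bx_\circ=\mat\Pi\bx_\star$ is the solution in $U$ of $\tA\bx=\widetilde\bb$, where $\widetilde\bb=\bb-\mA\bx_\circ$. Let $\mG$ be the restriction of $\tA^T\tA$ to $U$. It is a compression of $\mA^T\mA$, so its $j$th smallest eigenvalue is at least $\lambda_j$.

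Apply~\eqref{eq:hmt} to $\mX=\mA^T$ with $t=2q$ and $p=2q+1$. Here $\Sigma^2\le N\bar\lambda$ and $\sigma_{2q+1}^2\le N\bar\lambda/q$, so
\[
\E\big[\sqrt2\,\norm{\tA}_F+\sqrt q\,\norm{\tA}\big]\le(4+\mathrm e)\sqrt{N\bar\lambda}\le7\sqrt{N\bar\lambda}.
\]
By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:event}
2\norm{\tA}_F^2+q\norm{\tA}^2\le\Lambda:=4900\,N\bar\lambda .
\end{equation}
We condition on an $\mat\Omega$ for which this holds.

\emph{The iteration.} At each step draw $q$ independent indices $i_1,\dots,i_q$ with probabilities $p_i$, and define an operator on $U$ by
\[
\mP=\frac1\Lambda\sum_{l=1}^q\frac{\ta_{i_l}\ta_{i_l}^T}{p_{i_l}},
\qquad
p_i=\frac{\norm{\ta_i}^2}{2\norm{\tA}_F^2}+\frac1{2N}.
\]
Its action on the error at a point $\by$ requires only the residuals $\ta_i^T\by-\widetilde b_i$ of the sampled rows. We have $\Pbar=q\mG/\Lambda$. Using $\norm{\ta_i}^2/p_i\le2\norm{\tA}_F^2$ and~\eqref{eq:event},
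\[
\E[\mP^2]=\frac1{\Lambda^2}\Big(q\sum_i\frac{\norm{\ta_i}^2}{p_i}\,\ta_i\ta_i^T+q(q-1)\mG^2\Big)\preceq\Pbar .
\]
Using $\ta_i^T\mG^{-1}\ta_i\le1$ and $p_i\ge1/(2N)$,
\[
\E[\mP\,\Pbar^{-1}\mP]=\frac1\Lambda\Big(\sum_i\frac{\ta_i^T\mG^{-1}\ta_i}{p_i}\,\ta_i\ta_i^T+(q-1)\mG\Big)\preceq\frac{3N}q\,\Pbar .
\]
Thus Theorem~\ref{thm:momentum} applies on $U$, with starting point $\vect0$ and
\[
m=2r,\qquad\nu=\frac{3N}q,\qquad\beta=\frac{q\ell}\Lambda,\qquad\tau=\frac q{70\sqrt3\,N\bar\kappa}.
\]
It gives $\E[(\delta_k')^2]\le(8N/\beta)\,\mathrm e^{-\tau k/2}\norm{\bx_\star}^2$. Since $1/\beta\le4900N\bar\kappa^2$, this is at most $\varepsilon^2\norm{\bx_\star}^2/10$ after $k=O(N\bar\kappa L/q)$ steps. Then $\delta_k'\le\varepsilon\norm{\bx_\star}$ with conditional probability at least $9/10$. Translate the hull by $\bx_\circ$ and return its point of least residual. By~\eqref{eq:output} this point has the required accuracy, and the total failure probability is at most $1/5$.

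\emph{The cost.} Forming $\bx_\circ$, $\tA$, the probabilities, and the Gaussian starting vectors in $U$ takes $O(1)$ passes and $O(N^2q)$ operations. Each step reads $q$ rows and takes $O(qNr)$ operations. The final least-squares problem takes one pass and $O(N^2r)$ operations. These costs add up to the first bound.

For the second bound, increase $q$ to $\lfloor N^{0.3}\rfloor$, which keeps the hypotheses valid for large $N$. The first and last stages consist of $O(1)$ products with dimensions $N$, $N$, and $O(N^{0.3})$, together with $O(N^2)$ other operations. Each step multiplies a $q\times N$ matrix and its transpose by matrices with $m=O(q^{0.3})$ columns. This splits into $O(N/q)$ products with dimensions $q$, $q$, and $m$, for a cost of $Nq^{1+o(1)}$ per step. The total is $N^{2+o(1)}\bar\kappa L$.
\end{proof}

\section{Worked Examples}\label{sec:examples}

The examples below evaluate the bounds in closed form. They are not measurements of an implementation.

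\subsection{Outliers at Both Ends}

Let $N=1000$. Suppose that ten eigenvalues equal $\epsilon$, ten equal $1/\epsilon$, and the other $980$ equal one. For $10<n,m\le20$, the leading terms in~\eqref{eq:rate} give
\[
\lim_{\epsilon\to0}(1-\mu_{n,m})^m=\binom{990-m}{n-10}\bigg/\binom{980}{n-10}.
\]
Table~\ref{tab:rates} lists the limiting rates. Neither parameter helps on its own. Once both exceed the number of outliers, the rate stays positive as the condition number tends to infinity.

\begin{table}[h]
\centering
\caption{The limit of $\mu_{n,m}$ as $\epsilon\to0$. The first column includes ordinary volume sampling.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
 & $m\le10$ & $m=11$ & $m=20$\\
\midrule
$n\le10$ & $0$ & $0$ & $0$\\
$n=11$ & $0$ & $9.3\times10^{-5}$ & $5.1\times10^{-4}$\\
$n=20$ & $0$ & $9.3\times10^{-4}$ & $5.1\times10^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Spectrum without Outliers}

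Let $\mA$ be the $(N+1)\times N$ first-difference matrix with zero boundary values, so that $\lambda_j=4\sin^2\frac{j\pi}{2(N+1)}$. For single rows and fixed $m$,
\[
\lim_{N\to\infty}\frac{\mu_{1,m}}{\mu_1}=\frac1m\sum_{j=1}^mj^2=\frac{(m+1)(2m+1)}6 .
\]
The guaranteed rate per row grows quadratically in $m$, while the work per row grows linearly.

\subsection{Comparison with the Krylov Bound}

Let the $j$th largest eigenvalue be $N/j$ for $j\le N-r$, and let the remaining $r$ eigenvalues be arbitrary numbers in $(0,1]$. With $q=1$ we may take $\bar\kappa=O(\sqrt{\log N})$. Up to logarithms, Theorem~\ref{thm:solver} then uses $N^2r$ operations without fast matrix multiplication. The conjugate gradient bound, optimized over the number $q$ of large eigenvalues treated as outliers, is of order
\[
N^2\min_q\big(q+r\sqrt{N/q}\big)\asymp N^2r\,(N/r)^{1/3}.
\]

\section{Related Work and Discussion}\label{sec:discussion}

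The expected projector under volume sampling was computed by Rodomanov and Kropotov~\cite{RK}, and for determinantal blocks of random size by Mutn\'y, Derezi\'nski, and Krause~\cite{MDK}. It underlies the block Kaczmarz analyses in~\cite{DY,XXZ,EBK}. Our starting point was the view taken in~\cite{EBK} that the whole transformed spectrum is of interest, and not only its smallest element. Theorem~\ref{thm:compound} extends that formula to all exterior powers. It is a fixed-size relative of the mean projection theorem of Kassel and L\'evy~\cite{KL}, which treats exterior powers of the random projections attached to a determinantal process. What is new here is the use of such volumes to control a solver.

The strongest outlier bounds that we know for randomized solvers concern large singular values~\cite{DY,DNRY,DS}. Derezi\'nski and Sidford~\cite{DS} solve dense systems in $\widetilde O(N^2\bar\kappa+q^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. They allow more large outliers and a weaker average than Theorem~\ref{thm:solver} does, but their condition number is measured against the smallest singular value. Theorem~\ref{thm:solver} measures it against the $(r+1)$th smallest. Its fixed block follows the subspace-constrained Kaczmarz method of Lok and Rebrova~\cite{LR}. The iteration~\eqref{eq:momentum} and the bound on $F_j(1)$ follow the standard analysis of acceleration~\cite{Tu,GHRS}. The additional observation is that tuning the momentum to $\beta_{r+1}$ leaves a defect of rank only $r$.

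For small eigenvalues, the closest randomized result is that of Kovalev, Gorbunov, Gasanov, and Richt\'arik~\cite{KGGR}. They remove such eigenvalues from the rate of coordinate descent by sampling the corresponding eigenvectors as extra directions, so these eigenvectors must be supplied. Steinerberger~\cite{St} showed that the Kaczmarz error aligns with small singular vectors, and adaptive multigrid relaxes random test vectors for a similar reason~\cite{BAMG}. Rieger~\cite{Ri} searches the affine hull of successive iterates of one trajectory. Among deterministic iterations, block conjugate gradients~\cite{OL} uses several vectors to remove small eigenvalues, and it too can benefit from fast rectangular multiplication. Each of its steps reads the whole matrix, and its bounds involve $\kappa$ rather than $\bar\kappa$.

One could also compute the small singular subspace by inexact shift-and-invert iteration with a stochastic inner solver, in the spirit of~\cite{Ga}. We would expect this to give bounds like Theorem~\ref{thm:solver} with additional logarithms. Such a scheme needs a shift and inner tolerances. Theorems~\ref{thm:main} and~\ref{thm:general} need neither, and they apply to the original iteration without modification.

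Following volumes through compound matrices is classical in the study of Lyapunov exponents and of dynamical systems~\cite{BGGS,Mu}. In that language, \eqref{eq:volume} bounds the sum of the $m$ largest Lyapunov exponents of the random product. Lemma~\ref{lem:distance} turns such a bound into an error estimate at every finite time. It does so without showing that $\range(\mW_k\mZ)$ approaches any fixed subspace, which is why no spectral gap is required.

The analysis has several limits. It assumes a consistent system and exact arithmetic. In floating point one would store a base point and an orthonormal basis of the hull, and we have not analyzed the rounding errors. Theorem~\ref{thm:converse} concerns coupled projections only, and its first part concerns a high moment, so typical runs may be faster than it suggests. Finally, Theorem~\ref{thm:solver} improves the upper bound for dense systems in Problem~2.7 of~\cite{Simons} but does not settle that problem. We do not know whether the factor $r$ in the operation count can be avoided for sparse matrices, or without fast matrix multiplication.

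\end{document}
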